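# Exact Global Convergence and a Sharp Distortion Threshold for Learning with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a composite convex function over the range of a smooth, near-isometric generator $G:\mathbb R^s\to\mathbb R^d$. Latorre, Eftekhari and Cevher stated that linearized ADMM converges linearly to a neighborhood of a solution. Under the conditions used in their analysis, we give a first-order method that converges to the solution itself from every initialization. After an initial phase, it reaches their neighborhood with square-root dependence on their condition numbers. Exact convergence is linear when the data are noiseless or the objective is smooth in the signal.

We also determine the cost of the initial phase. Suppose that $G$ has distortion $\sqrt{1+A^2/\log^2 s}$, and let $\omega\tanh\omega=1$. The cost is bounded independently of the dimension if $A<\pi\omega\approx3.769$, and is $\exp(s^{1-\pi\omega/A+o(1)})$ if $A>\pi\omega$. No randomized algorithm with oracle access to $G$ improves this exponent. The hard instances also show that the earlier guarantee fails for some initializations.

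## 1 Introduction

A trained generator can serve as a model for the unknown signal in denoising or compressive sensing [Bora et al., 2017]. Recovering the signal then amounts to solving

$$
\min_{w,z}\ F(w,z):=L(w)+R(w)+H(z)\qquad\text{subject to}\qquad w=G(z).\tag{1}
$$

Here $L:\mathbb R^d\to\mathbb R$ is smooth and strongly convex, $R$ and $H$ are convex with computable proximal maps, and $G:\mathbb R^s\to\mathbb R^d$ is nonlinear.

Latorre et al. [2019] proposed to analyze (1) through two properties of $G$: smoothness, and near-isometry with lower and upper constants $\iota_G,\kappa_G$. Their Theorem 1 asserts linear convergence of linearized ADMM, from any starting point, up to an error that does not vanish. We ask whether this error can be removed, and whether these two properties make (1) globally tractable.

The answers involve the quantities

$$
a:=\sqrt{\kappa_G^2/\iota_G^2-1},\qquad \omega:=1.19967\ldots,\ \text{the positive root of }\omega\tanh\omega=1.
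$$

Our contributions are as follows.

**1. Algorithm:** We give a two-phase first-order method. The first phase approximately inverts $G$, using gradient steps whose Jacobian is evaluated at a randomly displaced point. The second is a multi-scale, linearized method of multipliers. Neither phase needs a projection oracle.

**2. Optimization guarantees:** The method converges to the exact global solution for every initialization and every distortion (Theorem 1). No condition is imposed on its trajectory.

**3. Lower bounds:** Every algorithm needs a number of evaluations of $G$ that is exponential in roughly $s\,e^{-\pi\omega/a}$ (Theorem 2). Our first phase matches this bound, including the constant $\pi\omega$. Hence (1) has a sharp computational threshold at $a\log s=\pi\omega$.

## 2 Algorithm

The method uses the constants $\mu_L,\nu_L,\nu_G,\iota_G,\kappa_G$ defined in Section 3. We measure $w$ in units of $\iota_G^2/\nu_G$, $z$ in units of $\iota_G/\nu_G$, and $F$ in units of $\mu_L\iota_G^4/\nu_G^2$. Multipliers are then measured in units of $\mu_L\iota_G^2/\nu_G$, and without loss of generality

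$$
\mu_L=\iota_G=\nu_G=1.\tag{2}
$$

In these units, $\nu_L$ is the condition number of $L$ and $\kappa_G=\sqrt{1+a^2}$ is the distortion of $G$.

An *iteration* consists of a bounded number of evaluations of $\nabla L$, $G$, the proximal maps, and products with the Jacobian $DG$ or its transpose. Norms are Euclidean. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

Both phases call the accelerated proximal gradient method FISTA. We use the following guarantee [Beck and Teboulle, 2009, Theorem 4.4]. Let $Q$ be the sum of a convex function with $(1/\alpha)$-Lipschitz gradient and a convex function handled by its proximal map, and let $\bar v$ minimize $Q$. Then $n$ iterations with step size $\alpha$, started at $v_0$, give

$$
Q(v_n)-Q(\bar v)\le \frac{2\|v_0-\bar v\|^2}{\alpha n^2}.\tag{3}
$$

The first phase finds a point in the range of $G$ close to the unconstrained minimizer of $L+R$. Below, $c_0$ is a small universal constant, chosen in Appendix C.

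> **Algorithm 1 (global phase).**
> **Input:** arbitrary $w_{\rm in},z_{\rm in}$ and a margin $\zeta\in(0,1)$. Set $\delta=c_0\zeta$ and $z=z_{\rm in}$.
>
> 1. Run restarted FISTA on $L+R$ from $w_{\rm in}$, as specified in Appendix A, to find $y$ with $\operatorname{dist}(0,\nabla L(y)+\partial R(y))\le1/60$.
> 2. While $r:=\|y-G(z)\|>1/3$, draw $g\sim\mathcal N(0,I_s)$ and form
> $$z^{(1)}=z+\frac{DG(z)^\top(y-G(z))}{\kappa_G^2+2r},\qquad z^{(2)}=z+\frac\zeta4\,DG\Big(z+\frac{\delta r}{\sqrt s}\,g\Big)^{\!\top}(y-G(z)).$$
> Draw $z^{(3)}$ uniformly from the ball $B(z,2r)$. Replace $z$ by the point among $z,z^{(1)},z^{(2)},z^{(3)}$ with the smallest residual $\|y-G(\cdot)\|$.
> 3. Return $(w_0,z_0)=(y,z)$.

Stage $k$ of the second phase replaces $G$ by its linearization $G_k(z):=G(z_k)+DG(z_k)(z-z_k)$. This gives the convex augmented Lagrangian

$$
Q_k(w,z):=L(w)+\langle\lambda_k,w-G_k(z)\rangle+\frac{\rho_k}{2}\|w-G_k(z)\|^2+R(w)+H(z).
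$$

> **Algorithm 2 (linearized method of multipliers).**
> **Input:** $(w_0,z_0)$ from Algorithm 1 and $\Lambda\in[0,1/4]$. Set $\lambda_0=0$. Let $\rho_{\max}=50\nu_L$ if $R\equiv0$, and $\rho_{\max}=\infty$ otherwise. Define
> $$r_k=0.6\,(0.95)^k,\qquad \rho_k=\min\{\rho_{\max},\max\{8,\,45\Lambda^2/r_k^2\}\},\qquad \alpha_k=(\nu_L+2\rho_k\kappa_G^2)^{-1}.$$
> For $k=0,1,\ldots$:
>
> 1. Obtain $(w_{k+1},z_{k+1})$ from $(w_k,z_k)$ by $n_k=\lceil160/\sqrt{\alpha_k}\rceil$ FISTA iterations on $Q_k$ with step size $\alpha_k$.
> 2. If $\rho_{k+1}=\rho_{\max}$, set $\lambda_{k+1}=\lambda_k+\rho_k(w_{k+1}-G_k(z_{k+1}))$. Otherwise set $\lambda_{k+1}=0$.

Like linearized ADMM, an inner iteration takes one proximal step in $w$ and one in $z$. Here the two steps are simultaneous and use momentum.

## 3 Optimization Guarantees

The first three assumptions are those of Latorre et al. [2019]. We state all four in arbitrary units.

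**Assumption 1 (strong convexity and smoothness of $L$).** For some $0<\mu_L\le\nu_L$ and all $w,w'$,
$$\tfrac{\mu_L}2\|w'-w\|^2\le L(w')-L(w)-\langle\nabla L(w),w'-w\rangle\le\tfrac{\nu_L}2\|w'-w\|^2.$$

**Assumption 2 (strong smoothness of $G$).** For some $\nu_G>0$ and all $z,z'$,
$$\|G(z')-G(z)-DG(z)(z'-z)\|\le\tfrac{\nu_G}2\|z'-z\|^2.$$

**Assumption 3 (near-isometry of $G$).** For some $0<\iota_G<\kappa_G$ and all $z,z'$,
$$\iota_G\|z'-z\|\le\|G(z')-G(z)\|\le\kappa_G\|z'-z\|.$$

**Assumption 4 (size of the multiplier).** There is a triple $(w^*,z^*,\lambda^*)$ with $\nu_G\|\lambda^*\|\le\mu_L\iota_G^2/4$ and

$$
w^*=G(z^*),\qquad-\lambda^*\in\nabla L(w^*)+\partial R(w^*),\qquad DG(z^*)^\top\lambda^*\in\partial H(z^*).\tag{4}
$$

Assumption 4 is implicit in their theorem. The rate specified in their Appendix C is a contraction only if their penalty weight satisfies $\mu_L>2\rho$ and $\rho\iota_G^2/2>\nu_G\|\lambda^*\|$. These two inequalities imply our bound. In the units (2), it reads $\|\lambda^*\|\le1/4$.

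**Theorem 1 (guarantees for Algorithms 1 and 2).** *Let Assumptions 1–4 hold, in the units (2). Then $(w^*,z^*)$ is the unique solution of (1), and the following statements hold for every initialization.*

*(i) Algorithm 1 stops almost surely. Its expected number of iterations is*

$$
\lesssim\sqrt{\nu_L}\,\log\big(2\nu_L(1+\|w_{\rm in}-w^*\|)\big)+N\log\big(2+\|G(z_{\rm in})-w^*\|\big).\tag{5}
$$

*One may always take $N=(20\kappa_G)^s$. If $a\le(c_0\zeta)^2$, one may also take*

$$
N=\zeta^{-3}\exp\Big(\tfrac12\,s\,e^{-(1-\zeta)\pi\omega/a}\Big).\tag{6}
$$

*(ii) If $\Lambda\ge\|\lambda^*\|$, for example $\Lambda=1/4$, then for every $k$,*

$$
\|w_k-w^*\|\le r_k,\qquad\|z_k-z^*\|\le r_k,\qquad\|w_k-G(z_k)\|\le3r_k.\tag{7}
$$

*For $0<\varepsilon\le1/2$, the total number $T(\varepsilon)$ of inner iterations needed to reach $r_k\le\varepsilon$ satisfies*

$$
T(\varepsilon)\lesssim(\sqrt{\nu_L}+\kappa_G)\log\frac1\varepsilon+\frac{\kappa_G\Lambda}{\varepsilon}.\tag{8}
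$$

*If $R\equiv0$, it also satisfies*

$$
T(\varepsilon)\lesssim\kappa_G\sqrt{\nu_L}\,\log\frac1\varepsilon.\tag{9}
$$

*(iii) If $\Lambda=0$, then (7) holds with $\max\{r_k,2.4\|\lambda^*\|\}$ in place of $r_k$, and each stage takes $O(\sqrt{\nu_L}+\kappa_G)$ iterations.*

The next result shows that the factor $N$ is inherent in the problem. It is stated without the normalization (2), and $e_{s+1}$ denotes the last coordinate vector of $\mathbb R^{s+1}$.

**Theorem 2 (lower bound).** *Let $s\ge2$ and $a>0$. There are $C^\infty$ maps $G_u:\mathbb R^s\to\mathbb R^{s+1}$, indexed by unit vectors $u$, with the following properties.*

- *They satisfy Assumptions 2 and 3 with constants depending only on $a$, and $\kappa_G^2/\iota_G^2=1+a^2$. If $a\le1$, then $\log(2+\nu_G/\iota_G^2)\lesssim1/a$.*
- *$G_u(z)=(z,0)$ near the origin, and $G_u(u)=e_{s+1}$.*

*Take $L(w)=\frac12\|w-e_{s+1}\|^2$ and $R\equiv H\equiv0$, so that Assumption 4 holds with $z^*=u$ and $\lambda^*=0$. Suppose that a randomized algorithm evaluates $G_u$ and any of its derivatives at no more than $T$ adaptively chosen points. If, for every $u$, it returns a point within distance $1/2$ of $z^*$ with probability at least $1/2$, then*

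$$
T+1\ge\frac14\exp\Big(\frac{\min\{a,1\}}{3000}\,s\,e^{-\pi\omega/a}\Big).\tag{10}
$$

The two theorems are proved in Appendices A and E. We now discuss their consequences.

**Error:** Both the error and the feasibility gap in (7) tend to zero. Convergence is linear when $R\equiv0$. It is also linear for arbitrary non-smooth $R$ and $H$ when $\lambda^*=0$, by taking $\Lambda=0$. This includes $\ell_\infty$ or $\ell_1$ fitting of a signal in the range of $G$, with a quadratic term added to meet Assumption 1. In the remaining cases, the squared error after $t$ iterations decays as $1/t^2$.

**Rate:** The rate displayed by Latorre et al. corresponds to about $\nu_L+\kappa_G^2$ iterations per halving of the error. The neighborhood specified in their proof has radius at least $2.4\|\lambda^*\|$ in $w$. Part (iii) reaches that radius with $O(\sqrt{\nu_L}+\kappa_G)$ iterations per halving.

**Threshold:** Let $s\to\infty$. Theorems 1 and 2 give three regimes.

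| Distortion parameter | Cost factor $N$ |
|---|---|
| $a=A/\log s$, fixed $A<\pi\omega$ | bounded independently of $s$ |
| $a=A/\log s$, fixed $A>\pi\omega$ | $\exp(s^{1-\pi\omega/A+o(1)})$, necessary and sufficient |
| fixed $a>0$ | $\exp(\Theta_a(s))$, necessary and sufficient |

For the first row, take $\zeta=1-A/(\pi\omega)$ in (6). For the second, let $\zeta\to0$ slowly and compare with (10). For the third, use $N=(20\kappa_G)^s$. On the instances of Theorem 2, started at the origin, the logarithms in (5) grow at most like $\log s$, so they do not affect the comparison.

**Necessity of the global phase:** Theorem 1 of Latorre et al. does not hold for arbitrary initialization. To see this, take $G(z)=MG_u(z/M)$ and $L(w)=\frac12\|w-Me_{s+1}\|^2$, and start their ADMM at $w_0=0$, $z_0=0$, $\lambda_0=0$. Since $DG(0)^\top e_{s+1}=0$, induction shows that $w_t$ and $\lambda_t$ are multiples of $e_{s+1}$ and that $z_t=0$. Thus $\|z_t-z^*\|=M$ for all $t$.

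Rescaling by $M$ divides $\nu_G$ by $M$. It does not change $\mu_L,\nu_L,\iota_G,\kappa_G,\lambda^*$, or the product $\nu_G\max_t\|w_t-G(z_t)\|$. One choice of small parameters is therefore admissible for all large $M$, and the claimed limiting error does not grow with $M$, a contradiction. In their Appendix E, a factor $\|w_t-G(z_t)\|$ is dropped after an application of Hölder's inequality.

**Intuition:** The chords of a near-isometric curve can turn by about $a/\omega$ radians when their length changes by a factor $e$. Over many scales, the tangent can become orthogonal to the residual, and gradient descent stalls. A random displacement of length $r$ moves about $r/\sqrt s$ in the unknown direction of $z^*$. The displaced Jacobian therefore sees chords of that length, and only $\frac12\log s$ scales of turning remain. The threshold is reached when $(a/\omega)\cdot\frac12\log s$ equals $\pi/2$.

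**Scope:** The threshold is asymptotic in $s$. The lower bound concerns oracle access to $G$, rather than access to network weights. We do not claim that the dependence on $\varepsilon$ or the constant $1/4$ is optimal. The numerical parameters were chosen for the proofs, and we report no experiments.

## 4 Related Work

Nguyen et al. [2021] study Langevin dynamics for noiseless compressive sensing with a smooth, near-isometric generator on a ball. Their iteration count is polynomial in $1/\varepsilon$ and in the inverse of a Cheeger constant, for which their general lower bound is $e^{-\tilde O(s)}$. They raise the question of a linearly convergent method. Theorem 1 gives one whenever the composition of the measurement matrix with the generator satisfies Assumptions 2 and 3, since then $\lambda^*=0$.

Other linear rates need different hypotheses. Shah and Hegde [2018] assume a projection oracle, Huang et al. [2021] assume random-like weights, and Thaker et al. [2023] assume an error bound along the trajectory. Lei et al. [2019] and Keles and Hegde [2023] prove conditional hardness of inverting ReLU networks. Theorem 2 is an unconditional oracle bound for smooth maps whose distortion tends to one.

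For general nonlinear constraints, El Bourkhissi and Necoara [2025] prove convergence of a linearized ADMM to first-order points, assuming bounded iterates. Clason et al. [2019] obtain $O(1/t^2)$ and linear rates for a nonlinear primal-dual method, locally and under growth conditions. Algorithm 2 combines known devices: Gauss–Newton linearization [Burke and Ferris, 1995], which El Bourkhissi and Necoara also use, and acceleration with an increasing penalty [e.g., Tran-Dinh and Zhu, 2018]. What we add for this phase is an explicit basin of attraction that does not shrink with $\nu_L$ or $\kappa_G$.

Our geometric argument builds on John [1961], who showed that maps of small strain have derivatives of small mean oscillation. Gutlyanskiĭ and Martio [2001] proved that logarithmic spirals are extremal for the rotation of planar bi-Lipschitz maps. Mahabadi et al. [2018] use spiral curves with distortion close to one. Matoušková [2002] and Kalton [2003] showed that the distance from a near-isometry of a ball to an isometry can grow logarithmically with the dimension, and no faster.

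Evaluating derivatives at random points is the idea of randomized smoothing [Duchi et al., 2012]. Hiding a direction by concentration of measure is standard in oracle lower bounds; see Singer and Vondrák [2015] and Risteski and Li [2016]. To our knowledge, the matching bounds (6) and (10), and the threshold they imply, are new.

## A Proof of Theorem 1

We use the units (2) in Appendices A–D. By Assumption 3, the singular values of $DG$ lie in $[1,\kappa_G]$. By Assumption 2, for every unit vector $v$ the function $\langle v,G\rangle+\frac12\|\cdot\|^2$ is convex and $2$-smooth. Cocoercivity of its gradient gives

$$
\|DG(z)-DG(z')\|\le\|z-z'\|.\tag{11}
$$

The constant $\omega$ enters through the identity

$$
\max_{0<p<1}p(1-p)\log^2\frac p{1-p}=\max_x\frac{x^2}{\cosh^2x}=\omega^2-1.\tag{12}
$$

Here we substituted $p/(1-p)=e^{2x}$. The maximum occurs where $x\tanh x=1$.

The proof rests on three lemmas, proved in Appendices B–D. The first limits the rotation of chords. We write $\angle$ for the angle between two nonzero vectors.

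**Lemma 3.** *There are universal constants $a_0,C>0$ with the following property. Let $a\le a_0$, and let $\gamma:\mathbb R\to\mathbb R^d$ be a $C^1$ curve such that*
$$|t-t'|\le\|\gamma(t)-\gamma(t')\|\le\sqrt{1+a^2}\,|t-t'|\qquad\text{for all }t,t'.$$
*Set $m(t)=(\gamma(t)-\gamma(0))/t$. Then, for $0<t_0\le t_1$,*
$$\angle(m(t_0),m(t_1))\le(1+Ca)\frac a\omega\log\frac{t_1}{t_0}+Ca.$$

The second lemma measures the progress of Algorithm 1.

**Lemma 4.** *Suppose that $\|y-w^*\|\le4/15$ and $r=\|y-G(z)\|>1/3$. Let $r^+\le r$ be the residual after one pass through Step 2. Then $\Pr(r^+\le0.9r)\ge(20\kappa_G)^{-s}$. If $a\le\delta^2$, then also*
$$\Pr\big(r^+\le(1-\delta^2/48)\,r\big)\gtrsim\zeta\exp\Big(-\tfrac12\,s\,e^{-(1-\zeta)\pi\omega/a}\Big).$$

The third lemma treats one stage of Algorithm 2.

**Lemma 5.** *Write $\rho=\rho_k\ge8$. Suppose that $r>0$ satisfies*

$$
\sqrt\rho\,r\le1.7,\qquad\|w_k-w^*\|\le r,\qquad\|z_k-z^*\|\le r,\qquad\|\lambda_k-\lambda^*\|\le0.15\sqrt\rho\,r.\tag{13}
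$$

*Then $\|w_{k+1}-w^*\|$ and $\|z_{k+1}-z^*\|$ are at most $0.95r$, and $\|w_{k+1}-G(z_{k+1})\|\le2r$. If $R\equiv0$, then also*

$$
\|\lambda_k+\rho(w_{k+1}-G_k(z_{k+1}))-\lambda^*\|\le(0.7\sqrt{\nu_L}+0.04\sqrt\rho)\,r.\tag{14}
$$

We now deduce the theorem.

**Uniqueness.** For a feasible pair $(w,z)$, convexity and (4) give
$$
F(w,z)-F(w^*,z^*)\ge\tfrac12\|w-w^*\|^2-\langle\lambda^*,G(z)-G(z^*)-DG(z^*)(z-z^*)\rangle\ge\tfrac38\|z-z^*\|^2.
$$

**Part (i).** Let $\hat w$ minimize $L+R$. Strong convexity and (4) give $\|\hat w-w^*\|\le1/4$. In Step 1, restart FISTA every $\lceil4\sqrt{\nu_L}\rceil$ iterations. By (3) and strong convexity, each run halves the distance to $\hat w$.

From the output $w$ of each run, take one proximal gradient step of size $1/\nu_L$, obtaining a candidate $y$. Then
$$
v:=\nu_L(w-y)+\nabla L(y)-\nabla L(w)\in\nabla L(y)+\partial R(y).
$$
The proximal gradient map is nonexpansive and fixes $\hat w$, so $\|v\|\le4\nu_L\|w-\hat w\|$. The test $\|v\|\le1/60$ therefore succeeds within the number of iterations given by the first term of (5). Strong convexity then gives
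$$\|y-w^*\|\le\|v+\lambda^*\|\le4/15.$$

In Step 2, suppose that each pass multiplies the residual by at most $1-\eta$ with conditional probability at least $p$. The residual never increases. Hence the loop ends after $O(\eta^{-1}\log(2+\|G(z_{\rm in})-w^*\|))$ successful passes, and the expected wait for each is at most $1/p$. The two estimates in Lemma 4 give the two values of $N$.

At termination,

$$
\|w_0-w^*\|\le\tfrac4{15},\qquad\|z_0-z^*\|\le\|G(z_0)-w^*\|\le\tfrac13+\tfrac4{15}=r_0.\tag{15}
$$

**Part (ii).** We verify (13) with $r=r_k$ by induction. The first inequality always holds, because
$$\sqrt{\rho_k}\,r_k\le\max\{0.6\sqrt8,\ \sqrt{45}/4\}<1.7.$$
The two primal inequalities follow from (15) when $k=0$, and from Lemma 5 at the preceding stage otherwise.

For the dual inequality, first suppose that $\rho_k<\rho_{\max}$. This includes $k=0$, since $\rho_0=8$. Then $\lambda_k=0$, and
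$$0.15\sqrt{\rho_k}\,r_k\ge0.15\sqrt{45}\,\Lambda\ge\|\lambda^*\|.$$
If instead $\rho_k=\rho_{\max}=50\nu_L$, then (14) at the preceding stage gives
$$
\|\lambda_k-\lambda^*\|\le\big(0.7/\sqrt{50}+0.04\big)\sqrt{\rho_k}\,r_{k-1}\le0.15\sqrt{\rho_k}\,r_k.
$$
This closes the induction. Lemma 5 also gives the feasibility bound in (7), which at $k=0$ follows from the stopping rule.

Reaching $r_k\le\varepsilon$ takes $O(\log(1/\varepsilon))$ stages, and $n_k\lesssim\sqrt{\nu_L}+\kappa_G\sqrt{\rho_k}$. Summing with $\sqrt{\rho_k}\lesssim1+\Lambda/r_k$ gives (8). Summing with $\rho_k\le50\nu_L$ gives (9).

**Part (iii).** Now $\rho_k=8$ and $\lambda_k=0$ for every $k$. The number $r=\max\{r_k,2.4\|\lambda^*\|\}$ satisfies $r\le0.6$ and $\|\lambda^*\|\le0.15\sqrt8\,r$. The same induction therefore applies with this value of $r$. ∎

## B Proof of Lemma 3

For an interval $I$, let $\operatorname{osc}_I(f)$ be the root mean square deviation of $f$ from its average on $I$. The hypothesis gives
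$$
\operatorname{osc}_I(\gamma')^2=\operatorname{avg}_I\|\gamma'\|^2-\|\operatorname{avg}_I\gamma'\|^2\le a^2.
$$
Since $\operatorname{osc}_I$ is a seminorm, the even function $f(t)=(\gamma'(t)+\gamma'(-t))/2$ also satisfies $\operatorname{osc}_I(f)\le a$ for every $I$. We construct a weighted average of $f$ that stays close to $m(t)$ and moves slowly.

Let $p$ attain the maximum in (12), and let $U$ be uniform on $[p-1,p]$. Conditioning on the sign of $U$ gives
$$
\operatorname{Var}(\log|U|)=1+p(1-p)\log^2\frac p{1-p}=\omega^2.
$$
The density of $|U|$ is $n=\mathbf 1_{(0,p)}+\mathbf 1_{(0,1-p)}$. For $x>0$, define
$$
\varphi(x)=n(x)\big(\log x-\mathbb E\log|U|\big),\qquad\Phi(x)=\int_0^x\varphi,\qquad\psi(x)=-\frac{\Phi(x)}{\omega^2x}.
$$
Then $\Phi$ vanishes on $[1,\infty)$, and $|\psi(x)|\lesssim1+|\log x|$. In particular, $\psi\in L^2(0,1)$. Integration by parts gives
$$\int_0^1\psi=\omega^{-2}\int_0^1\varphi(x)\log x\,dx=1.$$

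For $t>0$, set
$$
M(t)=\int_0^1\psi(x)f(tx)\,dx=-\frac1{\omega^2}\int_0^\infty\Phi(x/t)f(x)\,\frac{dx}x.
$$
Differentiate the second expression and use that $f$ is even. This gives
$$
tM'(t)=\frac1{\omega^2}\int_0^1\varphi(x)f(tx)\,dx=\frac1{\omega^2}\,\mathbb E\big[(\log|U|-\mathbb E\log|U|)\,(f(tU)-\mathbb Ef(tU))\big].
$$
Since $tU$ is uniform on an interval, the Cauchy–Schwarz inequality yields

$$
\|tM'(t)\|\le a/\omega.\tag{16}
$$

Next, $\int\psi=1$ and Cauchy–Schwarz give $\|M(t)-\operatorname{avg}_{[0,t]}f\|\le\|\psi\|_{L^2}\,a$. We also have $\operatorname{avg}_{[0,t]}f=\operatorname{avg}_{[-t,t]}\gamma'$. This vector is the midpoint of the averages of $\gamma'$ over $[-t,0]$ and $[0,t]$, so its distance from $m(t)$ is at most $\operatorname{osc}_{[-t,t]}(\gamma')\le a$. Thus
$$\|M(t)-m(t)\|\le C_1a,\qquad C_1:=1+\|\psi\|_{L^2}.$$

Take $a_0=1/(2C_1)$. Since $\|m(t)\|\ge1$, we have $\|M(t)\|\ge1-C_1a$ and $\angle(M(t),m(t))\le\arcsin(C_1a)$. The unit vector $M/\|M\|$ moves with speed at most $\|M'\|/\|M\|$. Integrating (16) gives
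$$
\angle(m(t_0),m(t_1))\le\frac{a\log(t_1/t_0)}{\omega(1-C_1a)}+2\arcsin(C_1a),
$$
which proves the lemma. ∎

## C Proof of Lemma 4

Write $z^*-z=\ell u$ and $y-G(z)=rq$, where $u$ and $q$ are unit vectors and $\ell>0$. From $\|y-G(z^*)\|\le4/15<0.8r$ we obtain

$$
\frac{r-4/15}{\kappa_G}\le\ell\le r+\frac4{15},\qquad\angle(G(z^*)-G(z),q)\le\arcsin\frac45.\tag{17}
$$

The ball $B(z^*,r/(10\kappa_G))$ lies in $B(z,2r)$, and its points have residual at most $0.1r+0.8r$. The candidate $z^{(3)}$ falls in it with probability $(20\kappa_G)^{-s}$. This proves the first claim.

Now let $a\le\delta^2$, where $\delta=c_0\zeta$. The implied constants in the $O(\cdot)$ terms below do not depend on $c_0$. We take $c_0$ small enough for Lemma 3 to apply and for the finitely many comparisons that follow. Note that $\kappa_G\le1+\delta^4$.

**Case 1: $r\le\delta^{-2}$.** We show that the ordinary gradient step succeeds. Put $J=DG(z)$ and $\gamma(t)=G(z+tu)$. By (17), $\delta\le\ell\le2\delta^{-2}$. Lemma 3 gives
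$$\angle(m(\delta),m(\ell))\lesssim\delta^2\log(2/\delta^3)\lesssim\delta.$$
Assumption 2 gives $\|m(\delta)-Ju\|\le\delta/2$. Together with (17), these bounds imply $\angle(Ju,q)\le\arcsin(4/5)+O(\delta)$. Since $\|Ju\|\ge1$,
$$\|J^\top q\|\ge\langle Ju,q\rangle\ge\tfrac35-O(\delta)\ge\tfrac12.$$

Let $\eta=(\kappa_G^2+2r)^{-1}\ge\delta^2/3$. Because $\eta\kappa_G^2\le1$, we have $\|q-\eta JJ^\top q\|^2\le1-\eta\|J^\top q\|^2$. Using Assumption 2 and $\eta r\le1/2$, we conclude that
$$
\begin{aligned}
\|y-G(z^{(1)})\|&\le r\|q-\eta JJ^\top q\|+\tfrac12\eta^2r^2\|J^\top q\|^2\\
&\le r\big(1-\tfrac\eta4\|J^\top q\|^2\big)\le r(1-\delta^2/48).
\end{aligned}
$$

**Case 2: $r>\delta^{-2}$.** We show that the displaced Jacobian succeeds with the stated probability. By (17), $\ell=(1+O(\delta^2))r$. Set
$$
\sigma=\frac{\delta r}{\sqrt s},\qquad X=\frac{(1-\zeta)\pi\omega}{2a},\qquad K=\max\{1,\sqrt s\,e^{-X}\}.
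$$
Then $\sigma K\le\delta r\le\ell$ and $\ell/(\sigma K)\le2e^X/\delta$.

Decompose $g=g_\perp+\xi u$, where $\xi\sim\mathcal N(0,1)$ is independent of $g_\perp\perp u$. By Markov's inequality, $\|g_\perp\|\le2\sqrt s$ with probability at least $3/4$. Fix such a $g_\perp$, and let $\gamma(t)=G(z+\sigma g_\perp+tu)$. Then
$$\|\ell\,m(\ell)-rq\|\le2\kappa_G\sigma\|g_\perp\|+4/15\lesssim\delta r,$$
so $\angle(m(\ell),q)\lesssim\delta$. Lemma 3 now gives
$$
\begin{aligned}
\angle(m(\sigma K),q)&\le(1+Ca)\frac a\omega\Big(X+\log\frac2\delta\Big)+O(\delta)\\
&\le(1-\zeta)\frac\pi2+O(\delta)\le\frac\pi2-\frac{\pi\zeta}4.
\end{aligned}
$$
Consequently,
$$
\frac1K\int_0^K\langle\gamma'(\sigma x),q\rangle\,dx=\langle m(\sigma K),q\rangle\ge\sin\frac{\pi\zeta}4\ge\frac\zeta2.
$$
The integrand is at most $2$. It is therefore at least $\zeta/4$ on a subset of $[0,K]$ of length at least $K\zeta/8$. On $[0,K]$, the density of $\xi$ is at least $(2\pi)^{-1/2}e^{-K^2/2}$.

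Put $v=DG(z+\sigma g)^\top q$, so that $\langle v,u\rangle=\langle\gamma'(\sigma\xi),q\rangle$. Since $K^2\le1+se^{-2X}$, we have shown that

$$
\Pr\big(\langle v,u\rangle\ge\zeta/4\big)\gtrsim\zeta\exp\big(-\tfrac12se^{-2X}\big).\tag{18}
$$

On this event, the candidate $z^{(2)}=z+\zeta rv/4$ satisfies
$$
\|z^{(2)}-z^*\|^2\le\ell^2-\frac{\zeta^2r\ell}8+\frac{\zeta^2r^2\kappa_G^2}{16}=r^2\Big(1-\frac{\zeta^2}{16}+O(\delta^2)\Big).
$$
Its residual is therefore at most
$$
\kappa_G\|z^{(2)}-z^*\|+\frac4{15}\le r\Big(1-\frac{\zeta^2}{32}+O(\delta^2)\Big)\le r\Big(1-\frac{\delta^2}{48}\Big).
$$
Together with (18), this proves the second claim. ∎

## D Proof of Lemma 5

Let $J=DG(z_k)$. Since $J$ is injective, $Q_k$ is strongly convex. We first locate its minimizer $(\bar w,\bar z)$ and then account for the error of FISTA.

**The exact minimizer.** With $p=\lambda_k+\rho(\bar w-G_k(\bar z))$, optimality reads

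$$
-p\in\nabla L(\bar w)+\partial R(\bar w),\qquad J^\top p\in\partial H(\bar z).\tag{19}
$$

Set
$$x=\bar w-w^*,\qquad h=\bar z-z^*,\qquad q=x-Jh,\qquad b=G(z^*)-G_k(z^*).$$
Then $\|b\|\le r^2/2$ and $\bar w-G_k(\bar z)=q+b$. Hence $p-\lambda^*=c+\rho q$, where $c=\lambda_k-\lambda^*+\rho b$. By (13),
$$\|c\|\le(0.15+0.85)\sqrt\rho\,r=\sqrt\rho\,r.$$

We compare (19) with (4). Strong convexity of $L+R$ gives
$$S:=-\langle p-\lambda^*,x\rangle\ge\|x\|^2.$$
Monotonicity of $\partial H$, together with (11) and $\|\lambda^*\|\le1/4$, gives
$$
0\le\langle p-\lambda^*,Jh\rangle+\langle\lambda^*,(J-DG(z^*))h\rangle\le-S-\langle c+\rho q,q\rangle+\tfrac14r\|h\|.
$$
Write $\tau=\|h\|/r$. Using the bound on $c$ and completing the square, we obtain

$$
S+\Big(\sqrt\rho\,\|q\|-\frac r2\Big)^2\le\frac{r^2}4(1+\tau).\tag{20}
$$

On the other hand, $\|h\|\le\|Jh\|\le\|x\|+\|q\|$. By Cauchy–Schwarz and (20),
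$$
\|h\|\le\|x\|+\frac{\sqrt\rho\,\|q\|-r/2}{\sqrt\rho}+\frac r{2\sqrt\rho}\le\frac r2\sqrt{(1+1/\rho)(1+\tau)}+\frac r{2\sqrt\rho}.
$$
Since $\rho\ge8$, this implies $\tau\le(1+3\sqrt{1+\tau})/\sqrt{32}$. The right side has slope less than one and is below $0.91$ at $\tau=0.91$. Thus $\tau\le0.91$, and (20) yields

$$
\|h\|\le0.91r,\qquad\|x\|\le\sqrt S\le0.7r,\qquad\sqrt\rho\,\|q\|\le1.2r.\tag{21}
$$

**The computed point.** Put $\Delta_w=w_{k+1}-\bar w$, $\Delta_z=z_{k+1}-\bar z$, and
$$E^2=\|\Delta_w\|^2+\rho\|\Delta_w-J\Delta_z\|^2.$$
By (13) and (21), the squared distance from $(w_k,z_k)$ to $(\bar w,\bar z)$ is at most $8r^2$. Assumption 1, optimality and (3) give
$$
\tfrac12E^2\le Q_k(w_{k+1},z_{k+1})-Q_k(\bar w,\bar z)\le\frac{16r^2}{160^2}.
$$
Hence $E\le r/\sqrt{800}\le0.04r$. Moreover,
$$\|\Delta_z\|\le\|J\Delta_z\|\le\sqrt{1+1/\rho}\,E\le0.04r.$$
With (21), this proves the two primal bounds.

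For the feasibility gap, use $\|z_{k+1}-z_k\|\le2r$ and $r\le1.7/\sqrt\rho$ to get
$$
\|w_{k+1}-G(z_{k+1})\|\le\|q\|+\|b\|+\frac E{\sqrt\rho}+2r^2\le\frac{5.5\,r}{\sqrt\rho}\le2r.
$$

Finally, suppose that $R\equiv0$. Then $p-\lambda^*=\nabla L(w^*)-\nabla L(\bar w)$, and cocoercivity gives $\|p-\lambda^*\|^2\le\nu_LS$. The updated multiplier differs from $p$ by $\rho(\Delta_w-J\Delta_z)$, whose norm is at most $\sqrt\rho\,E$. This proves (14). ∎

## E Proof of Theorem 2

We bend one hidden coordinate along a logarithmic spiral, inside a cone around that coordinate.

**Construction.** Define $\eta,b,\tau>0$ by
$$
\eta^2=\frac{\min\{a,1\}}2,\qquad\frac1{b^2}=\frac{\omega^2+2\eta^2}{a^2}+\omega^2-1+\eta^2,\qquad\tau=\eta\,e^{-\pi/(2b)-1}.
$$
Then $b\le2$ and $1/b^2\le\omega^2/a^2+1/a+1\le(\omega/a+1)^2$. It follows that

$$
\frac{\tau^2}8\ge\frac{\min\{a,1\}}{16\,e^{\pi+2}}\,e^{-\pi\omega/a}\ge\frac{\min\{a,1\}}{3000}\,e^{-\pi\omega/a}.\tag{22}
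$$

Take a ramp of slope $b$ rising from $0$ to $\pi/2$, and convolve it with a fixed smooth probability density supported on an interval of length one. After a translation, we obtain a smooth function $\Theta$ such that
$$
0\le\Theta'\le b,\qquad|\Theta''|\lesssim1,\qquad\Theta=0\text{ on }(-\infty,\log\tau],\qquad\Theta=\tfrac\pi2\text{ on }[\log\eta,\infty).
$$
For a unit vector $u$, write $z=x+tu$ with $x\perp u$, and set
$$
\varrho(x)=\sqrt{1+\|x\|^2},\qquad\theta(x,t)=\Theta\Big(\log\frac{|t|}{\varrho(x)}\Big),\qquad G_u(z)=\big(x+t\cos\theta\;u,\ t\sin\theta\big),
$$
with $\theta(x,0)=0$. The map $G_u$ is $C^\infty$ and sends $u$ to $e_{s+1}$. It equals $(z,0)$ on the open set $\{|t|<\tau\varrho(x)\}$.

**Near-isometry.** Let $z=x+tu$ and $z'=x'+t'u$ with $|t|\ge|t'|$, and put $\Delta=\theta(x,t)-\theta(x',t')$. Direct calculation gives

$$
\|G_u(z)-G_u(z')\|^2=\|z-z'\|^2+2tt'(1-\cos\Delta).\tag{23}
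$$

We may assume that $t'\ne0$. The gradient $\nabla_x\theta$ vanishes unless $|t|\le\eta\varrho(x)$, and its norm is at most $b/\varrho(x)$. Hence $\|\nabla_x\theta\|\le b\eta/|t|$ everywhere. Changing first $x$ and then $t$, we obtain
$$
\sqrt{|tt'|}\,|\Delta|\le b\eta\|x-x'\|+b\sqrt{|tt'|}\,\log|t/t'|.
$$
We have $\sqrt{|tt'|}\log|t/t'|\le\beta|t-t'|$, where $\beta$ depends on the signs:

- If $tt'>0$, take $\beta=1$, because the geometric mean is at most the logarithmic mean.
- If $tt'<0$, take $\beta=\sqrt{\omega^2-1}$, by (12) with $p=|t|/(|t|+|t'|)$.

By Cauchy–Schwarz, the last term of (23) has absolute value at most $b^2(\beta^2+\eta^2)\|z-z'\|^2$. It is nonnegative in the first case and nonpositive in the second. Assumption 3 therefore holds with
$$
\kappa_G^2=1+b^2(1+\eta^2),\qquad\iota_G^2=1-b^2(\omega^2-1+\eta^2)=\frac{b^2(\omega^2+2\eta^2)}{a^2}.
$$
These constants satisfy $\kappa_G^2-\iota_G^2=a^2\iota_G^2$, as required.

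**Smoothness.** Outside the region $\tau\varrho(x)\le|t|\le\eta\varrho(x)$, the map $G_u$ is locally linear. Inside it, the gradient and Hessian of $\theta$ have norms $O(1/|t|)$ and $O(1/t^2)$. Thus $\|D^2G_u\|\lesssim1/|t|\le1/\tau$, and Assumption 2 holds with $\nu_G$ equal to a universal multiple of $1/\tau$. If $a\le1$, then $\iota_G^2\ge1/2$, and (22) gives $\log(2+\nu_G/\iota_G^2)\lesssim1/a$.

**Query bound.** Draw $u$ uniformly from the unit sphere. For a fixed unit vector $v$ and $0\le\epsilon<1$, the spherical cap bound states that $\Pr(\langle u,v\rangle\ge\epsilon)\le e^{-s\epsilon^2/2}$ [Ball, 1997, Lemma 2.2].

Fix the random seed of the algorithm, and run it for at most $T$ queries on the map $z\mapsto(z,0)$. Its queries and its output, if any, form a list of at most $T+1$ points that does not depend on $u$. Except with probability at most $2(T+1)e^{-s\tau^2/8}$, every point $z$ on this list satisfies
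$$|\langle z,u\rangle|\le\tfrac\tau2\|z\|.$$
For such a point, $\|x\|\ge\|z\|/2$, so $|t|\le\tau\|x\|<\tau\varrho(x)$. Thus $G_u$ agrees with $(z,0)$ near every query, and the run on $G_u$ is identical to the run just described. Its output $\hat z$ satisfies $|\langle\hat z,u\rangle|\le\|\hat z\|/2$, which forces $\|\hat z-u\|\ge\sqrt3/2>1/2$.

Averaging over the seed, the success probability is at most $2(T+1)e^{-s\tau^2/8}$. By hypothesis it is at least $1/2$, and (10) follows from (22). ∎
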